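# Undecidability of Local Convergence and the Exact Set of Local Rates of ADMM for Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard ADMM near a solution of a composite problem with a possibly nonconvex quadratic term and a polyhedral convex term. A strong second-order condition is known to give local linear convergence for all sufficiently large penalty parameters. This leaves open whether the method converges at a prescribed penalty, and how fast. We first determine the worst-case local rates of strongly convex lasso and nonnegative least squares problems with rational data. With penalty $1$ and Hessian spectrum in $[1/\Lambda,\Lambda]$, the rate at a solution without strict complementarity lies in $[1/2,\Lambda/(1+\Lambda)]$. The rates that occur in the interior of this interval are exactly its upper semicomputable numbers, and no algorithm distinguishes rates near one endpoint from rates near the other. We then prove that local convergence at a prescribed penalty is undecidable for nonconvex quadratic programs, even when the strong second-order condition holds uniformly and both subproblems are strongly convex. Finally, we give an exact formula for the rate when the penalty lies suitably outside the range of the Hessian spectrum.

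## 1 Introduction

The alternating direction method of multipliers (ADMM) is a standard solver for composite models in signal processing and machine learning. We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)+g(x),\qquad f(x):=\tfrac12x^\top Hx+b^\top x,\tag{1}$$

where $H$ is symmetric and $g$ is polyhedral convex. This is a special case of the model $\min_{x\in\mathcal C}f(x)+g(Ax)$ of Xie, Yang and Li [1], so our impossibility results apply to that model as well. Two families of instances will be used.

**Quadratic programming.** Here $g$ is the indicator function of a polyhedron. If $H\succ0$ and the polyhedron is $\mathbb R^n_+$, this is nonnegative least squares. We also use *coordinate cones*, which are products of copies of $\mathbb R$, $\{0\}$ and $\mathbb R_+$.

**Lasso.** Here $H\succ0$ and $g=\|\cdot\|_1$.

For a penalty $\beta>0$ with $H+\beta I\succ0$, ADMM reads

$$\begin{aligned}x^{k+1}&=\arg\min_x\ f(x)+\langle\lambda^k,x\rangle+\tfrac\beta2\|x-y^k\|^2,\\ y^{k+1}&=\operatorname{prox}_{g/\beta}(x^{k+1}+\lambda^k/\beta),\\ \lambda^{k+1}&=\lambda^k+\beta(x^{k+1}-y^{k+1}).\end{aligned}\tag{2}$$

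For strongly convex $f$, rate bounds that are tight over a class of problems are available [2–4]. If $\Lambda^{-1}I\preceq H\preceq\Lambda I$, the bound of Giselsson and Boyd [2] is minimized by $\beta=1$ and equals $\Lambda/(1+\Lambda)$. For an individual problem with strict complementarity, the iteration is locally affine and its rate is a spectral radius [5, 6]. Degenerate solutions have recently been studied in [7]. For nonconvex $f$, convergence with a large penalty is proved in [8, 9] when one block is smooth, and in [10] for two nonsmooth blocks under a subtransversality condition.

Building on Rockafellar's variational sufficiency [11], Xie, Yang and Li [1] obtain a local theory that needs no strict complementarity. Let $\bar\lambda=-\nabla f(\bar x)\in\partial g(\bar x)$, and let $K:=\{d\mid g'(\bar x;d)=\langle\bar\lambda,d\rangle\}$ be the critical cone. For (1), their Assumption 1 is the strong second-order condition

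$$d^\top Hd>0\quad\text{for all }0\ne d\in\operatorname{span}K.\tag{3}$$

Under (3) and suitable localization conditions, they prove local linear convergence for large $\beta$. They also exhibit cycles, and they propose explicit contraction factors and sharper local rates as a direction for research. A complete local theory would decide convergence at a given $\beta$ and return the rate. We show that no algorithm can do either, and we identify the rates that occur.

Our contributions are threefold. First, Theorem 8 characterizes the local rates of degenerate lasso and nonnegative least squares problems. It also shows that no algorithm can narrow the a priori interval $[1/2,\Lambda/(1+\Lambda)]$ by a fixed amount on all instances. Second, Theorem 10 shows that, under (3), no algorithm distinguishes linear convergence from every starting point from exponential divergence out of every neighborhood of the solution. Finally, Proposition 11 gives the exact contraction factor when $\beta$ lies suitably outside the range of the spectrum of $H$.

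The closest earlier result is the undecidability of stability for saturated linear systems, due to Blondel, Bournez, Koiran and Tsitsiklis [12]; see also [13]. Like them, we start from Hooper's theorem [14]. Their systems have an unrestricted matrix. In ADMM the matrix is symmetric, so every coupling acts in both directions, and it is further restricted by convexity or by (3). Our main task is to control *all* orbits under these restrictions. The form of Theorem 8 is inspired by the Hochman–Meyerovitch characterization of entropies [15]. We also use the Cantor encoding of stacks [16, 17], Bennett's reversible computation [18], and the classical device of adding adjoint variables to make a system variational.

Section 2 reduces (2) to a homogeneous map. Section 3 simulates machines by maps close to the identity. Section 4 proves the main results, and Section 5 gives two examples.

## 2 Notation and Preliminaries

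**Notation.** We write $t_+:=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. The *growth* of a sequence is $\operatorname{gr}(a^k):=\limsup_k\|a^k\|^{1/k}$. For nonnegative sequences and $c\ge0$,

$$a^{k+1}\le c\,a^k+e^k\ \text{ for all large }k\quad\Longrightarrow\quad\operatorname{gr}(a^k)\le\max\{c,\operatorname{gr}(e^k)\}.\tag{4}$$

"Homogeneous" means continuous and positively homogeneous of degree one. For a homogeneous self-map $T$, put $\|T\|:=\max_{\|z\|=1}\|Tz\|$ and

$$\rho(T):=\lim_k\|T^k\|^{1/k}=\inf_k\|T^k\|^{1/k}.$$

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It is *lower semicomputable* if its negative is upper semicomputable.

**Preliminaries.** Let $z^k:=y^k-\bar x+(\lambda^k-\bar\lambda)/\beta$. Suppose that $\lambda^k\in\partial g(y^k)$, which is automatic for $k\ge1$. By [1, Lemma 4], $y^k-\bar x=\Pi_Kz^k$ when $z^k$ is small, where $\Pi_K$ is the projection onto $K$. With $R_K:=2\Pi_K-I$, we get $x^{k+1}-\bar x=\beta(H+\beta I)^{-1}R_Kz^k$. Hence

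$$z^{k+1}=Tz^k,\qquad T:=\tfrac12(I+SR_K),\qquad S:=(\beta I-H)(\beta I+H)^{-1}.\tag{5}$$

**Definition 1.** The *local rate* of (2) at $(\bar x,\bar\lambda)$ is $\rho:=\rho(T)$.

When $\rho<1$, it is the infimum of the numbers $r$ for which an estimate $\|z^k\|\le Cr^k\|z^0\|$ holds for all small $z^0$.

If $K$ is a coordinate cone, then $R_K$ acts as $t$, $-t$ and $|t|$ on the factors $\mathbb R$, $\{0\}$ and $\mathbb R_+$. Strict complementarity fails exactly when a factor $\mathbb R_+$ is present. Every coordinate cone is the critical cone of each problem below, with $b:=-H\bar x-\bar\lambda$. The table lists $(\bar x_i,\bar\lambda_i)$.

| $g$ | factor $\mathbb R$ | factor $\{0\}$ | factor $\mathbb R_+$ |
|---|---|---|---|
| $\delta_K$ | $(0,0)$ | $(0,0)$ | $(0,0)$ |
| $\delta_{\mathbb R^n_+}$ | $(1,0)$ | $(0,-1)$ | $(0,0)$ |
| $\ell_1$ norm | $(1,1)$ | $(0,0)$ | $(0,1)$ |

For $g=\delta_K$, recursion (5) holds globally. Any symmetric $S\succ-I$ arises from $\beta=1$ and $H=(I-S)(I+S)^{-1}$. It therefore suffices to construct pairs $(S,K)$.

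The next lemma reduces the worst case to a single orbit.

**Lemma 1.** *Let $T$ be homogeneous, with $Tz\ne0$ for $z\neq0$. There is an orbit $(z^k)$, called extremal, with $\|z^k\|^{1/k}\to\rho(T)$ and the following property. If $\phi$ is homogeneous and $\operatorname{gr}(\phi(z^k))<\rho(T)$, then $\phi(z^k)=0$ for all $k$.*

*Proof.* Consider the map $z\mapsto Tz/\|Tz\|$ on the unit sphere. The empirical measures of orbit segments attaining $\|T^k\|$ cluster at an invariant probability measure for which $\log\|Tz\|$ has mean $\log\rho(T)$. The Birkhoff averages of this function converge almost everywhere to limits that are at most $\log\rho(T)$. These limits therefore equal $\log\rho(T)$ almost everywhere.

By Poincaré's theorem, we can choose a recurrent point with this limit. Along its orbit, $\phi(z^k/\|z^k\|)\to0$. Each $z^k/\|z^k\|$ is a cluster point of the normalized orbit, so $\phi(z^k)=0$. ∎

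A *potential* is a function with a specified finite representation

$$\psi(u)=\tfrac12\sum_iw_i\,(c_i^\top u)\,\varphi_i(c_i^\top u),\qquad\varphi_i(t)\in\{t,\ |t|,\ t_+\},$$

where $w_i$ and $c_i$ are rational. Its *size* is the quadratic form $\sum_i|w_i|(c_i^\top u)^2$.

**Lemma 2.** *Let $\Sigma$ be rational and symmetric, and let $\psi$ have positive definite size. Suppose that $\Theta:=\frac12(I+\Sigma\nabla\psi)$ vanishes only at $0$. One can compute a rational matrix $E$ and a coordinate cone $K$ such that $\|Eu\|^2$ is the size of $\psi$, and the map (5) with $S:=E\Sigma E^\top$ satisfies*

$$TE=E\Theta,\qquad\rho(\Theta)\le\rho(T)\le\max\{\tfrac12,\rho(\Theta)\}.$$

*Proof.* We have $\nabla\psi(u)=\sum_iw_i\varphi_i(c_i^\top u)c_i$. Split $t_+=(t+|t|)/2$. Absorb negative weights by changing $t$ to $-t$ in a linear term, or $c_i$ to $-c_i$ in an absolute value. Represent a positive weight $j/l$ by $jl$ rows $c_i^\top/l$ of $E$. Then $\nabla\psi=E^\top R_KE$, and hence $TE=E\Theta$.

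The matrix $E$ is injective, and $T$ halves the distance to its range. Thus $T$ vanishes only at $0$. If $\rho(T)>1/2$, an extremal orbit lies in the range of $E$, which gives $\rho(T)\le\rho(\Theta)$. ∎

## 3 Slow Simulation of Stack Machines

This section constructs the computations that will be embedded in ADMM.

**Definition 2.** A *machine* has finitely many states and finitely many stacks, each holding an infinite word over a finite alphabet containing $0$. The state and the top symbols enable at most one *transition*, which changes the state and replaces each top symbol by a finite word. Some transitions are *marked*. A transition may carry a *test*, requiring certain stacks to equal specified finite words followed by zeros. The machine stops if no transition is enabled or a test fails.

A *run* is an infinite computation starting from any configuration. A machine $\mathcal M$ is *mortal* if it has no run. Otherwise, $\operatorname{fr}(\mathcal M)$ is the infimum, over all runs, of the lower asymptotic frequency of marked transitions.

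A Turing machine is a machine with two stacks, so Hooper's theorem takes the following form.

**Proposition 3** ([14]). *Mortality is undecidable for machines without marks or tests.*

**Lemma 4.** *There are a machine and rationals $0<f_0<f_1<1$ such that every lower semicomputable number in $[f_0,f_1]$ equals $\operatorname{fr}(\mathcal M)$ for some choice of its tests.*

*Proof.* Every lower semicomputable $\alpha\in[0,1]$ is the sum of a computably enumerated list of numbers $2^{-d}$. Fix a universal machine $\mathcal U$ that performs such enumerations. It has output states, and a counter that starts at $0$ and changes by at most one per step. For a suitable input $\pi$,

$$\alpha=\sum_{i\ge0}o_i2^{-d_i},$$

where $d_i\le i$ is the counter after $i$ steps and $o_i\in\{0,1\}$ indicates an output state.

Our machine has an additional binary counter, with its least significant bit on top. It works in rounds.

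1. It makes an unmarked transition. This tests that all stacks other than the binary counter have their initial contents, with input $\pi$. All other transitions are marked.
2. While the top bit is $1$, it pops the bit, performs a step of $\mathcal U$, and records the step. After $i$ steps it holds $j=i-d_i$ in unary. On reaching a bit $0$, it changes that bit to $1$.
3. If $o_i=1$, it traverses the complete binary tree of height $j$ depth first, using one transition per edge crossing, and adds four idle transitions. This takes $4\cdot2^j$ transitions.
4. It undoes the recorded steps, pushing a bit $0$ for each.

After padding with idle transitions, a round with $i$ trailing ones has length $t_i=c_1i+c_2+4o_i2^{i-d_i}$, for fixed positive integers $c_1,c_2$. Put

$$W:=\sum_{i\ge0}2^{-i-1}t_i=c_1+c_2+2\alpha.$$

A run with finitely many unmarked transitions has frequency $1$. Every other run eventually consists of complete rounds, each adding one to the binary counter. Among $2^l$ consecutive rounds, exactly $2^{l-i-1}$ have $i$ trailing ones, for each $i<l$. Thus $k$ rounds take at least $(W-o(1))k$ transitions.

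Starting with the counter at zero, the first $2^l-1$ rounds take at most $2^lW$ transitions. Hence $\operatorname{fr}(\mathcal M)=1-1/(c_1+c_2+2\alpha)$, which proves the lemma. ∎

A *network* is a map $G(p)=\sum_jd_j(c_j^\top p)_+$ with rational coefficients. Its *weight* is $\sum_j\|d_j\|\|c_j\|$. We next simulate a machine by the identity plus a network of arbitrarily small weight, in a dimension that does not depend on the weight.

**Proposition 5.** *For every machine one can compute $m$ with the following property. Given a rational $\eta>0$, one can compute an integer $N$, a rational $\delta_0\in(0,1)$, a linear form $\ell$, and a scalar network $V\ge0$, in the variables $p=(p_0,\dots,p_m)$. For each rational $\delta\in[0,\delta_0]$, one can also compute a network $G$ of weight at most $\eta$. With $Z:=V^{-1}(0)$ and $\Phi:=I+G$, the following hold.*

*(i) Every $p\in Z$ satisfies $|p_i|\le p_0$ for all $i$. Moreover, either $\ell(p)=p_0$ and $\Phi(p)_0=(1-\delta)p_0$, or $\ell(p)\le-p_0$ and $\Phi(p)_0=p_0$.*

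*(ii) The cone $Z$ contains a nonzero $\Phi$-orbit if and only if the machine is not mortal. In that case, the supremum of $\operatorname{gr}(p_0^k)$ over these orbits is $(1-\delta)^{\operatorname{fr}(\mathcal M)/N}$.*

*(iii) Among these objects, only $V$ and $Z$ depend on the tests.*

*Proof.* We work at $p_0=1$ and homogenize all formulas afterwards.

*Step 1: an injective encoding.* For an alphabet $\{0,\dots,Q-1\}$, encode a stack $a_1a_2\ldots$ by $\sum_i2a_i(2Q)^{-i}$. The top symbol $a$ corresponds to the interval $[2a,2a+1]/(2Q)$. Encode the state by one more coordinate. The transitions $e=0,\dots,\bar e-1$ become invertible rational affine maps $A_e$ on pairwise disjoint boxes $X_e$. The tests cut out sub-boxes $X'_e$.

A run gives a sequence $x^{k+1}=A_{e_k}x^k$ with $x^k\in X'_{e_k}$. Conversely, such a sequence gives a run with the same transitions. To see this, read the digits of each coordinate of $x^0$ for as long as they are admissible, and complete the word with zeros. The added symbols are never read or successfully tested.

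Call a map a *circuit* if it is built from rational affine maps and absolute values by composition. A map that is rational affine on each of finitely many disjoint rational polytopes extends to a circuit. Indeed, subtract from each affine piece a large multiple of the total violation of its polytope's inequalities, and take the coordinatewise maximum.

Let $\chi$ be a circuit equal to the unit vector $\mathbf 1_e$ on $X_e$. On $W_e:=X_e\times[0,1]\times\{\mathbf 1_e\}$, define

$$F(x,\xi,\omega):=\Big(A_ex,\ \frac{2e+\xi}{2\bar e},\ \chi(A_ex)\Big).$$

The second component determines $e$. Hence $F$ has a left inverse on $W:=\bigcup_eW_e$, and both maps extend to circuits.

*Step 2: a program of shears.* Consider instructions that add $cx_j$ or $c|x_j|$ to a register $x_i$, where $i\ne j$ and $x_j$ may be the constant $1$. Evaluate $F$ in auxiliary registers, add the result to a second bank of registers, and undo the evaluation. Clear the first bank in the same way using the left inverse. Then move the second bank to the first. This program maps $(w,0)$ to $(F(w),0)$ for $w\in W$.

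Execute each linear instruction in $M$ equal substeps. Introduce registers $a_0,a_1,a_2$, initially zero, and add $(|a_1|-|a_2|)/M$ to $a_0$ in every substep. Replace the instruction $x_i\mathrel{+}=c|x_j|$ by

$$a_1\mathrel{+}=x_j,\quad a_1\mathrel{-}=x_j,\quad x_i\mathrel{+}=ca_0,\quad a_2\mathrel{+}=x_j,\quad a_2\mathrel{-}=x_j.$$

The first two instructions make $a_0$ exactly $|x_j|$, and the last two clear it. We now have $J\ge3$ linear instructions, with $J$ independent of $M$. Put $N:=JM$.

*Step 3: a clock.* Choose rational points $\zeta_0,\dots,\zeta_{N-1}$ on the unit circle within $N^{-4}$ of the consecutive vertices of a regular $N$-gon. Choose a rational matrix $R$ within $N^{-4}$ of the rotation by $2\pi/N$. Put $h_t(\zeta):=1-\zeta_t^\top\zeta$. For large $M$, we have $h_t(\zeta_{t'})\ge N^{-2}$ whenever $t\neq t'$. Thus

$$\zeta\mapsto R\zeta+\sum_t(\zeta_{t+1}-R\zeta_t)\,(1-N^2h_t(\zeta))_+$$

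permutes these points cyclically. It differs from the identity by a network of weight $O(1/N)$.

Each instruction occupies an arc of $M$ clock points. Choose a rational affine function $\sigma(\zeta)$, with coefficients bounded by $1$, that is positive on this arc and negative at the other points. Store all registers multiplied by a small rational $\eta'$. Implement $x_i\mathrel{+}=cx_j$ by adding

$$\frac cM\big[(\sigma(\zeta)+\eta'x_j)_+-\sigma(\zeta)_+\big]$$

to $\eta'x_i$. Choose $\eta'$ so that all stored values in computations from $W$ are smaller in modulus than $1$ and than all the numbers $|\sigma(\zeta_t)|$. The implementation is then exact.

We obtain a map $\Phi_0$ that fixes $p_0$, with $\Phi_0-I$ of weight $O(1/M)$. Fix $M$ so that this weight is at most $\eta/2$. Let $\mathcal P_t$, for $0\le t<N$, be the set of states reached after $t$ substeps from $W$. It is a finite union of rational polytopes. On $\mathcal P_0$, the map $\Phi_0$ agrees with a linear map $A$.

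*Step 4: the marks.* Put

$$\ell:=1-2\sum_{e\text{ unmarked}}\omega_e-Dh_0(\zeta),\qquad\Phi_i:=(\Phi_0)_i-\delta\big[(D\ell+(Ap)_i)_+-(D\ell)_+\big].$$

For large $D$, we have $\ell=1$ and $\Phi=(1-\delta)\Phi_0$ on the marked part of $\mathcal P_0$. On the unmarked part, and on $\operatorname{conv}\mathcal P_t$ for $t\ne0$, we have $\ell\le-1$ and $\Phi=\Phi_0$. Choose $\delta_0$ so that the added weight is at most $\eta/2$.

*Step 5: the function $V$.* Define $\mathcal P'_t$ using $X'_e$ in place of $X_e$, and let $\mathcal P:=\operatorname{conv}\bigcup_t\mathcal P'_t$. If $\mathcal P$ is empty, take $V=\|p\|_1$.

Otherwise, the sets $\operatorname{conv}\mathcal P'_t$ with $t\neq0$, together with the nonempty parts of $\mathcal P'_0$ on which $\omega=\mathbf 1_e$, are pairwise disjoint faces of $\mathcal P$. For each such face $\mathcal F$, choose a rational affine function $h_{\mathcal F}$ that is nonnegative on $\mathcal P$ and vanishes there exactly on $\mathcal F$. For large $D'$, the function

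$$1-\sum_{\mathcal F}(1-D'h_{\mathcal F})_+$$

is nonnegative on $\mathcal P$ and vanishes there exactly on these faces. Homogenize it, and add a large multiple of the total violation of the inequalities defining the cone over $\mathcal P$. By Hoffman's bound, the result is a network $V\ge0$ whose zero set is the union of the cones over the faces.

Items (i) and (iii) follow from the construction. A nonzero orbit in $Z$ reaches clock position $\zeta_0$ within $N$ steps. From then on, up to scaling, it performs one admissible transition every $N$ steps. Conversely, every run gives such an orbit. Each marked transition multiplies $p_0$ by $1-\delta$, which proves (ii).

All conditions on the constants are decidable statements about rational piecewise affine functions, so the construction is effective. ∎

## 4 Local Convergence Analysis

We use two embeddings based on one idea. A reference variable $s$ sustains the simulation, and a variable $v$ is unstable on one side of zero. Any violation of the rules of the machine pushes $v$ to the unstable side, and this permanently slows the growth of $s$.

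### 4.1 The local rates of strongly convex problems

Fix a rational $\Lambda>1$ and $\beta=1$. Let $\mathcal D_\Lambda$ consist of the pairs $(H,K)$, in any dimension, where $H$ is rational, $\Lambda^{-1}I\preceq H\preceq\Lambda I$, and $K$ is a coordinate cone with a factor $\mathbb R_+$. The bounds on $H$ are equivalent to

$$\|S\|\le\tau:=\frac{\Lambda-1}{\Lambda+1}.$$

By Section 2, the rates on $\mathcal D_\Lambda$ are those of degenerate nonnegative least squares problems, and also of degenerate lasso problems.

**Lemma 6.** *On $\mathcal D_\Lambda$, the rate $\rho$ is upper semicomputable and satisfies $1/2\le\rho\le\Lambda/(1+\Lambda)$.*

*Proof.* The algebraic numbers $\|T^k\|$ can be computed by quantifier elimination, which gives the first claim. Also $\|T\|\le(1+\tau)/2=\Lambda/(1+\Lambda)$.

If $\rho<1/2$, then $tz-Tz\ne0$ for all $t\ge1/2$ and $z\ne0$. Normalizing gives a homotopy on the sphere from the identity, at $t=\infty$, to $-SR_Kz/\|SR_Kz\|$. The latter map is not surjective, because one coordinate of $R_Kz$ is always nonnegative. This is impossible. ∎

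**Proposition 7.** *Let $0<\gamma_0<\gamma_1<\tau$ and $\varepsilon>0$ be rational, and let $\mathcal M$ be a machine. One can compute $N$ and an arbitrarily small rational $\delta>0$, both independent of the tests, with the following property. For every rational $\gamma\in[\gamma_0,\gamma_1]$, one can compute an instance in $\mathcal D_\Lambda$ such that*

$$r_*\le\rho\le\max\{r_*,\tfrac12+\varepsilon\},\qquad r_*:=\begin{cases}0,&\mathcal M\text{ mortal},\\ \frac{1+\gamma}2(1-\delta)^{\operatorname{fr}(\mathcal M)/N},&\text{otherwise}.\end{cases}$$

*Proof.* *Step 1: the potential.* Choose a rational $\kappa>1$ with $\gamma_1\kappa^2\le\tau$, and an integer $\nu\ge2$ with $\kappa^\nu\ge11$. Put $h:=\gamma/(1+\gamma)$. The variables are $u=(s,v,p,q)$, with $s,v\in\mathbb R^\nu$ and $p,q\in\mathbb R^{m+1}$. Abbreviate

$$\hat s:=s_\nu,\qquad\hat v:=v_\nu,\qquad\bar s:=\frac1\nu\sum_js_j,\qquad[t]:=t|t|.$$

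Apply Proposition 5. Rescale the terms of $G$ so that $\sum_j(\|c_j\|^2+\|d_j\|^2)\le3\eta$, and scale $V$ to have weight at most $1$. Write

$$U:=V(p)+\|q\|_1+|\hat s-p_0|=\sum_ja_j(\ell_j)_+.$$

Here the $\ell_j$ are linear forms in $(\hat s,p,q)$ of norm at most $1$, and $\sum_j|a_j|\le C$ for an integer $C$ depending only on $m$. For $D\ge1$, define

$$\begin{aligned}
\psi_1&:=\tfrac12\sum_{j=1}^{\nu-1}(s_js_{\nu-j}-v_jv_{\nu-j})+(\hat s-\hat v)_+^2-\tfrac12(\hat s-2\hat v)_+^2+(-\hat v)_+^2,\\
\psi_2&:=\tfrac18\sum_i\big([p_i+q_i+\hat s]-[p_i+q_i-\hat s]-[p_i-q_i+\hat s]+[p_i-q_i-\hat s]\big),\\
\psi_3&:=\tfrac1{2h}\sum_j\big((c_j^\top p+d_j^\top q)_+^2-(c_j^\top p)_+^2\big),\\
\psi_4&:=-\tfrac1{2D}\sum_ja_j\big((\ell_j+D\hat v)_+^2-(\ell_j)_+^2\big)-CD[\hat v],\\
\psi_5&:=-\tfrac{\nu\delta}{4h}\big((\ell(p)+\bar s)_+^2+(\ell(p)-\bar s)_+^2-2\ell(p)_+^2-2(-\bar s)_+^2\big).
\end{aligned}$$

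Let $J$ be the matrix that reverses the $\nu$ coordinates. For $\theta>0$, set

$$\psi:=\psi_1+\theta(\psi_2+\psi_3+\psi_4)+\psi_5,\qquad\Sigma_0:=\operatorname{diag}\Big(J,\,-J,\,\theta^{-1}\begin{pmatrix}0&I\\I&0\end{pmatrix}\Big).$$

Put $F:=\Sigma_0\nabla\psi$ and $\Theta:=\frac12(I+\gamma F)$. Differentiation gives

$$\begin{aligned}F_{s_1}&=\alpha+\iota-e,&\quad F_{s_j}&=s_{j-1}-e,\\F_{v_1}&=\alpha'+\iota',&F_{v_j}&=v_{j-1}\qquad(j\ge2),\end{aligned}\tag{6}$$

where

$$\alpha:=2(\hat s-\hat v)_+-(\hat s-2\hat v)_+,\qquad\alpha':=2(\hat s-\hat v)_+-2(\hat s-2\hat v)_++2(-\hat v)_+,$$

and $\iota:=\theta\partial_{\hat s}(\psi_2+\psi_4)$, $\iota':=-\theta\partial_{\hat v}\psi_4$, $e:=-\partial_{s_1}\psi_5$.

We have $|\partial_{\hat s}\psi_2|\le\|q\|_1$, $\|\nabla_{(\hat s,p,q)}\psi_4\|\le C|\hat v|$, and $-\partial_{\hat v}\psi_4\ge U+CD|\hat v|$. Together with the formulas for $\alpha'$ and $\psi_5$, these give

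$$\alpha'\ge0,\qquad e\ge0,\qquad\iota'\ge\max\{|\iota|,\theta U\}.\tag{7}$$

For $\hat v\ge0$ and $t\ge1$, checking the ranges $\hat s\le\hat v$, $\hat v\le\hat s\le2\hat v$ and $\hat s\ge2\hat v$ gives

$$\alpha-t\alpha'\le(\hat s-2t\hat v)_+,\qquad0\le\alpha,\alpha'\le2(\hat s-\hat v)_+.\tag{8}$$

*Step 2: the parameters.* Let $\Omega$ be diagonal, with entry $\kappa^{2j-\nu-1}$ at $s_j$ and $v_j$, and entry $\theta$ at $p$ and $q$. Then $\Omega^{1/2}\Sigma_0\Omega^{1/2}$ is orthogonal. Represent the products in $\psi_1$ by

$$s_js_{\nu-j}=\frac{(as_j+s_{\nu-j})^2-(as_j-s_{\nu-j})^2}{4a},\qquad a=\kappa^{2j-\nu},$$

and similarly for $v$. The size of $\psi_1$ is at most

$$\sum_{j<\nu}\kappa^{2j-\nu}(s_j^2+v_j^2)+11(\hat s^2+\hat v^2),$$

which is at most $\kappa$ times the $(s,v)$-part of $u^\top\Omega u$. The size of $\psi_2$ is $\|(p,q)\|^2+(m+1)\hat s^2$. The size of $\psi_3+\psi_4$ is at most

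$$(6\eta/h+3C/D)\|(p,q)\|^2+4CD(\hat s^2+\hat v^2).$$

Choose $\eta$ and $1/D$ small, then $\theta$ small, and finally $\delta$ small. The size of $\psi$ is then positive definite and at most $\kappa^2u^\top\Omega u$. Since $\gamma\kappa^2<1$, Lemma 2 applies with $\Sigma=\gamma\Sigma_0$. It gives $\|S\|\le\gamma\kappa^2\le\tau$, and hence an instance in $\mathcal D_\Lambda$.

We impose one more requirement on these choices. The contributions of $\psi_2$ and $\psi_4$ to $(F_p,F_q)$ have norm at most $C'(|\hat s|+|\hat v|)$, with $C'$ depending only on $m$. Use the norm

$$\|u\|_*:=\sum_j\varepsilon^j(|s_j|+|v_j|)+\frac{\varepsilon^{\nu+1}}{C'}\|(p,q)\|.$$

These contributions and the shifts in (6) together have norm at most $\varepsilon\|u\|_*$. Apart from $\alpha$ and $\alpha'$, the remaining terms come from $\psi_3$, $\iota$, $\iota'$ and $\psi_5$. The same order of choices makes their total norm at most $\varepsilon\|u\|_*$. By (4), every $\Theta$-orbit satisfies

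$$\operatorname{gr}(u^k)\le\max\{\tfrac12+\varepsilon,\ \operatorname{gr}(|\alpha^k|+|\alpha'^k|)\}.\tag{9}$$

All choices are independent of the tests and uniform for $\gamma\in[\gamma_0,\gamma_1]$.

*Step 3: the lower bound.* Suppose that $v=0$ and $U=0$. Then $q=0$, $p\in Z$, and $|p_i|\le p_0=\hat s$. Hence $F_p=p+G(p)/h$, so

$$\Theta(u)_p=\tfrac{1+\gamma}2\Phi(p).\tag{10}$$

Suppose in addition that all $s_j$ equal $p_0$. Proposition 5(i) gives $\nabla_p\psi_5=0$. It also gives $e=\delta p_0/h$ in its first alternative and $e=0$ in its second. Consequently $F_q=0$, $F_v=0$, and every $s_j$ is mapped to $\frac{1+\gamma}2\Phi(p)_0$.

Every $\Phi$-orbit in $Z$ therefore lifts to a $\Theta$-orbit, with an extra factor $\frac{1+\gamma}2$ per step. Thus $\rho(\Theta)\ge r_*$.

*Step 4: the upper bound.* Suppose that $\rho(\Theta)>\frac12+\varepsilon$, and take an extremal orbit. By (6) and (7), the sequence $2^kv_1^k$ is nondecreasing.

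Assume first that $v_1^k>0$ for some $k$. By (6), all $v_j^k$ are positive from some time $k_0$ on. For $t\ge1$, put $\Delta_j:=(s_j-tv_j)_+$. For $k\ge k_0$, relations (6)–(8) yield

$$\Delta_1^{k+1}\le\tfrac12\Delta_1^k+\tfrac\gamma2(\hat s^k-2t\hat v^k)_+,\qquad\Delta_j^{k+1}\le\tfrac12\Delta_j^k+\tfrac\gamma2\Delta_{j-1}^k\quad(j\ge2).\tag{11}$$

For a large power of two $t$, all $\Delta_j$ vanish at time $k_0$, and by (11) they remain zero. Now halve $t$ repeatedly. By (4) and (11), the bound $\operatorname{gr}((\hat s^k-t\hat v^k)_+)\le1/2$ is preserved down to $t=1$. Then (8) and (9) contradict $\rho(\Theta)>\frac12+\varepsilon$.

Hence $v_1^k\le0$ for all $k$, so $2^kv_1^k$ is bounded. By (6) and (7), both $v^k$ and $U(u^k)$ have growth at most $1/2$. Lemma 1 shows that they vanish identically.

Thus (10) holds along the orbit, with $p^k\in Z$, $\alpha^k=p_0^k$ and $\alpha'^k=0$. Proposition 5(ii) and (9) give $\rho(\Theta)\le r_*$. Lemma 2 completes the proof. ∎

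We can now characterize the local rates.

**Theorem 8.** *Let $\Lambda>1$ be rational.*

*(i) A number in $\big(\frac12,\frac\Lambda{1+\Lambda}\big)$ is the local rate of an instance in $\mathcal D_\Lambda$ if and only if it is upper semicomputable.*

*(ii) Let $\varepsilon>0$ satisfy $\frac12+\varepsilon<\frac\Lambda{1+\Lambda}-\varepsilon$. No algorithm, given an instance in $\mathcal D_\Lambda$ promised to satisfy one of*

$$\rho\le\tfrac12+\varepsilon,\qquad\rho\ge\tfrac\Lambda{1+\Lambda}-\varepsilon,$$

*decides which one holds.*

*Proof.* Necessity in (i) is Lemma 6. Conversely, let $\rho_*$ be an upper semicomputable number in the interval. Apply Proposition 7 to the machine of Lemma 4, with

$$\tfrac12+\varepsilon<\rho_*,\qquad\tfrac{1+\gamma_0}2<\rho_*<\tfrac{\rho_*}{1-\delta}<\tfrac{1+\gamma_1}2.$$

There is a rational $\gamma\in[\gamma_0,\gamma_1]$ for which

$$f_*:=\frac{N\log\big(2\rho_*/(1+\gamma)\big)}{\log(1-\delta)}\in[f_0,f_1].$$

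The number $f_*$ is lower semicomputable. Choose the tests so that $\operatorname{fr}(\mathcal M)=f_*$. This changes neither $N$ nor $\delta$, and gives $\rho=\rho_*$.

For (ii), we may assume that $\varepsilon$ is rational. Apply Proposition 7 with $\gamma>\tau-2\varepsilon$ to a machine without marks. The first alternative holds if the machine is mortal, and the second holds otherwise. Now use Proposition 3. ∎

In particular, consider any algorithm that returns valid rational upper bounds for $\rho$ on $\mathcal D_\Lambda$. On some instance with $\rho\le\frac12+\varepsilon$, it improves the bound of [2] by at most $\varepsilon$.

### 4.2 Undecidability of local convergence

We now move the two alternatives to opposite sides of $1$. Taking $\gamma>1$ above would violate $S\succ-I$, and condition (3) must be preserved as well. We therefore let the computation ride on an oscillation.

Consider $K_0:=\mathbb R\times\{0\}$, $\beta=1$, and

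$$H_0:=\frac12\begin{pmatrix}9&-7\\-7&3\end{pmatrix},\qquad S_0=\frac13\begin{pmatrix}7&14\\14&19\end{pmatrix},\qquad T_0=\frac13\begin{pmatrix}5&-7\\7&-8\end{pmatrix}.$$

This instance satisfies (3), and $T_0^2+T_0+I=0$. Thus ADMM has period three on it. The eigenvalues of $H_0$ are $3\pm\sqrt{29/2}$.

Let $\mathcal N$ be the class of problems $\min_{x\in K}\frac12x^\top Hx$, where $K$ is a coordinate cone, $H$ is rational, and

$$-\tfrac9{10}I\preceq H\preceq7I,\qquad d^\top Hd\ge\tfrac12\|d\|^2\quad\text{for all }d\in\operatorname{span}K.$$

Their only stationary pair is $(0,0)$. For $\beta=1$, both subproblems in (2) are strongly convex.

In this subsection $s$ and $v$ are scalars. Write $z=(u,u')$, with $u=(s,p,q)$ and $u'=(v,p',q')$, and put $w:=(p,q,p',q')$. For a rational $\theta>0$, define

$$L(u,u'):=(-u',u-u'),\qquad\Sigma:=\operatorname{diag}(\Sigma_1,-\Sigma_1),\qquad\Sigma_1:=\operatorname{diag}\Big(1,\ \theta^{-1}\begin{pmatrix}0&I\\I&0\end{pmatrix}\Big).$$

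Then $L^3=I$ and $L\Sigma$ is symmetric. Let $z^\top\Omega z:=s^2+v^2+\theta\|w\|^2$.

**Lemma 9.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $\psi$ have size at most $\varepsilon_1z^\top\Omega z$, let $\Psi:=L(I+\Sigma\nabla\psi)$, and let $r$ be rational with $|r-1|\le\varepsilon_1$. One can compute an instance in $\mathcal N$ and an injective matrix $E$ such that, for $\beta=1$,*

$$TE=E(r\Psi),\qquad r\rho(\Psi)\le\rho\le\max\{\tfrac12,r\rho(\Psi)\}.$$

*Proof.* Put $\Sigma':=2L\Sigma$. Then $r\Psi=\frac12(I+\Sigma'\nabla\tilde\psi)$, where

$$\tilde\psi(z):=\tfrac12z^\top\Sigma'^{-1}(2L-I)z+\tfrac{r-1}2z^\top\Sigma^{-1}z+r\psi(z).$$

Scale by $\Omega^{1/2}$ and pass to the coordinates $(p\pm q)/\sqrt2$ and $(p'\pm q')/\sqrt2$. The pair $(L,\Sigma')$ splits into planar blocks of two fixed types. In each block, change basis so that $L$ becomes $T_0$.

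The symmetric matrices $X$ for which $T_0X$ is symmetric form the plane $\{cS_0\mid c\in\mathbb R[T_0]\}$, and $\mathbb R[T_0]\cong\mathbb C$. A further change of basis $c'\in\mathbb R[T_0]$ preserves $T_0$ and replaces $cS_0$ by $c'^2cS_0$. Taking a complex square root, we turn each block into $(T_0,S_0)$.

Since $S_0^{-1}(2T_0-I)=\operatorname{diag}(1,-1)$, we obtain an invertible real matrix $E_0$ such that

$$E_0\Sigma'E_0^\top=\bigoplus S_0,\qquad E_0^\top\Big(\bigoplus\operatorname{diag}(1,-1)\Big)E_0=\Sigma'^{-1}(2L-I).$$

Moreover, $\|E_0\Omega^{-1/2}\|$ is bounded by an absolute constant.

Use close rational approximations of the rows of $E_0$, with weights $\pm1$, as the first terms of $\tilde\psi$. The remainder is a potential of size $O(\varepsilon_1)z^\top\Omega z$. For small $\varepsilon_1$, the map $\Psi$ vanishes only at $0$, so Lemma 2 applies. It gives a matrix $S$ within $O(\sqrt{\varepsilon_1})$ of $(\bigoplus S_0)\oplus0$ in operator norm.

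Hence $H$ is within $O(\sqrt{\varepsilon_1})$ of $(\bigoplus H_0)\oplus I$. On $\operatorname{span}K$, the latter form is diagonal with entries $9/2$ and $1$. The instance is therefore in $\mathcal N$ when $\varepsilon_1$ is small. ∎

**Theorem 10.** *There is an absolute constant $c>0$ for which no algorithm distinguishes the following alternatives, given an instance in $\mathcal N$ promised to satisfy one of them with $\beta=1$.*

*(a) $\rho\le1-c$, and ADMM converges linearly to the solution from every starting point.*

*(b) $\rho\ge1+c$, and every neighborhood of the solution contains a starting point, with $\lambda^0\in\partial g(y^0)$, from which ADMM diverges exponentially.*

*In particular, local convergence of (2) under condition (3) is undecidable.*

*Proof.* Let $\mathcal M$ be a machine without marks or tests. Fix a sufficiently small absolute constant $\varepsilon$ that is the square of a rational, and put $\mu:=1+\varepsilon$. Constants in $O(\cdot)$ are absolute. We construct a potential of size $O(\varepsilon)z^\top\Omega z$ such that:

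- if $\mathcal M$ is mortal, then $\rho(\Psi)^3\le\mu-\varepsilon^2/2$;
- otherwise, $\Psi^3$ has an orbit of growth $\mu$.

*Step 1: the potential.* We use the quadratic spline

$$B(x,\sigma):=\tfrac12\big(x_+^2-3(x-\sigma)_+^2+3(x-2\sigma)_+^2-(x-3\sigma)_+^2\big).$$

Its gradient is Lipschitz, has norm $O(|\sigma|)$, and vanishes when $|x|\ge3|\sigma|$. It equals $(x_+,0)$ when $\sigma>0$ and $x\le\sigma$.

Apply Proposition 5 with $\delta=0$ and small $\eta$. We can write $\mu\Phi(p)-p=\sum_jd_j(c_j^\top p)_+$, where

$$\sum_j\big((c_j^\top p)^2+(d_j^\top p)^2\big)\le5\varepsilon\|p\|^2,\qquad|c_j^\top p|\le p_0\ \text{ on }Z.$$

Here the summand $\varepsilon p$ is represented by taking $c_j=d_j$ equal to $\pm\sqrt\varepsilon$ times the unit vectors. Define

$$\begin{aligned}\psi_1&:=\tfrac\varepsilon2(s-v)_+^2-\tfrac\varepsilon{2\mu}(v-s)_+^2-4\varepsilon B(v,\varepsilon s),\\ \psi_2&:=\sum_j\big(B(c_j^\top p+d_j^\top q+Dv,\,s)-B(c_j^\top p+Dv,\,s)\big).\end{aligned}$$

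We have $\|\nabla_w\psi_2\|\le C_0|s|$, with $C_0$ independent of $D$. Let $C_1$ be a large absolute multiple of $(C_0+m+1)/\varepsilon$. Call $z$ *active* if

$$\|w\|\le C_1\|(s,v)\|\quad\text{and}\quad|v|\le s/10.$$

Call it *idle* if the first inequality holds and $|v|\ge|s|/2$. The spline term of $\psi_1$ has zero gradient at idle points. Choose $D$ so large that $\nabla\psi_2$ also vanishes there.

Next choose an integer $C_2\ge1$ with $\|\nabla_{(s,v)}\psi_2\|\le C_2\|q\|_1$, and write

$$U:=V(p)+10C_2\|q\|_1+\|p'\|_1+\|q'\|_1+|s-p_0|=\sum_ja_j(\ell_j)_+.$$

Scale the linear forms $\ell_j(s,w)$, adjusting the $a_j$, so that $|\ell_j|\le s$ at active points. Put

$$\psi_3:=-\frac1{D'}\sum_ja_j\big(B(\ell_j+2D'v,\,s)-B(\ell_j+D'v,\,s)\big).$$

Choose $D'$ so large that $\nabla\psi_3=0$ at idle points, that $\|\nabla_w\psi_3\|\le|s|$ everywhere, and that the size of $\psi_3$ is at most $\varepsilon\|w\|^2+C_3(s^2+v^2)$ for some $C_3$. If $v$ is replaced by $0$ in an active point, then $-\partial_v\psi_3=U$ and all other partial derivatives of $\psi_3$ vanish.

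Finally, put $\psi:=\psi_1+\theta(\psi_2+\psi_3)$. Choose $\theta$ so small that $\psi$ has size $O(\varepsilon)z^\top\Omega z$, that $\theta\nabla\psi_3$ is $\varepsilon^2$-Lipschitz, and that

$$\theta\|\nabla_{(s,v)}(\psi_2+\psi_3)\|\le\varepsilon^3|s|\quad\text{everywhere}.\tag{12}$$

*Step 2: one period.* The first two terms of $\psi_1$ generate the planar map

$$\Psi_0(s,v)=(-v-\phi(s-v),\ s-v),\qquad\phi(t):=\varepsilon t_++\tfrac\varepsilon\mu(-t)_+.$$

For $|v|\le s/10$, direct substitution gives

$$\Psi_0^3(s,v)=\big(\mu s-\varepsilon v-\phi(v)/\mu,\ v/\mu\big)=\big(\mu s-2\varepsilon v_+,\ (1-\varepsilon)v\big)+O(\varepsilon^2|v|).$$

Suppose that $z$ is active and that $\Psi z$ and $\Psi^2z$ are idle. Denote the coordinates of $\Psi^3z$ by a tilde. The remaining terms of $\psi$ act only in the first step, where they add a vector $e$ to $(s,v)$ before $L$ is applied. By our choices,

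$$\big\|e-\big(0,\ 4\varepsilon\,\partial_xB(v,\varepsilon s)+\theta U\big)\big\|\le\theta U/10+O(\varepsilon^2|v|).$$

The map $\Psi_0^2-L^2$ is $O(\varepsilon)$-Lipschitz. Hence $(\tilde s,\tilde v)=\Psi_0^3(s,v)+e+O(\varepsilon\|e\|)$. Using (12) and $|\partial_xB(v,\varepsilon s)|=O(|v|)$, we obtain

$$\begin{aligned}\tilde s&=\mu s-2\varepsilon v_++O(\varepsilon^2|v|+\varepsilon^3s),\\ \tilde v&\ge(1-\varepsilon)v+4\varepsilon\,\partial_xB(v,\varepsilon s)+\tfrac\theta2U-O(\varepsilon^2|v|).\end{aligned}\tag{13}$$

If $v=0$ and $U=0$, the three points are active, idle and idle, and the computation is exact:

$$\tilde s=\mu s,\qquad\tilde p=\mu\Phi(p),\qquad(\tilde v,\tilde q,\tilde p',\tilde q')=0.\tag{14}$$

If $\mathcal M$ is not mortal, Proposition 5 and (14) give an orbit of $\Psi^3$ with growth $\mu$.

*Step 3: every fast orbit has the required phase.* Suppose that $\rho(\Psi)^3>\mu-\varepsilon^2/2$, and take an extremal orbit of $\Psi^3$.

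Identify $(s,v)$ with the triple $(s,v,0)$ modulo $(1,1,1)$. Then $L$ is the cyclic shift. By (12), three steps of $\Psi$ decrease each entry by $\varepsilon$ times the distance between the other two, up to an error $O(\varepsilon^2\|(s,v)\|)$. This holds for arbitrary $w$.

Let $\Delta_1$ be the gap between the largest and middle entries, and $\Delta_2$ the gap between the middle and smallest entries. Then

$$\tilde\Delta_1=(1+\varepsilon)\Delta_1+O(\varepsilon^2)(\Delta_1+\Delta_2),\qquad\tilde\Delta_2=(1-\varepsilon)\Delta_2+O(\varepsilon^2)(\Delta_1+\Delta_2).$$

If $\Delta_1\le\Delta_2$ along the whole orbit, then $(s,v)$ is bounded and $w$ grows at most linearly. This contradicts $\rho(\Psi)>1$. Thus $\Delta_2<\Delta_1$ at some time. From then on, the largest entry keeps its position at every third step, and eventually $\Delta_2/\Delta_1=O(\varepsilon)$.

After shifting time by at most two steps, we therefore have $s>0$, $|v|\le s/10$ and $\tilde s\ge(1+\varepsilon/2)s$ at every sufficiently late third step. At the two intermediate steps, $|v|\ge|s|/2$. Since $L^3=I$, we also have

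$$\|\tilde w\|\le\|w\|+O(C_0+1)\,s.$$

The geometric growth of $s$ and the choice of $C_1$ now give $\|w\|\le C_1\|(s,v)\|$ at all late times. Hence (13) holds in every late period.

*Step 4: a fast orbit is a computation.* Suppose that $v>0$ at the start of a late period. By (13), the ratio $v/s$ increases by a factor of at least $1+\varepsilon$ whenever $0<v\le\varepsilon s$. For any positive $v$, the ratio is multiplied by at least $1-O(\varepsilon)$. Thus eventually $v\ge\varepsilon s/2$ at the start of every period. The first line of (13) then gives $\tilde s\le(\mu-\varepsilon^2/2)s$, contradicting the assumed growth.

Therefore $v\le0$ at the start of every late period. The second line of (13) gives

$$|\tilde v|+\tfrac\theta2U\le(1-\varepsilon/2)|v|.$$

Thus $v$ and $U$ are bounded at these times. By Lemma 1, applied to their compositions with the time shift, they vanish there. Equation (14) now gives a nonzero $\Phi$-orbit in $Z$, so $\mathcal M$ is not mortal.

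This proves both properties stated at the beginning. Choose a rational $r$ with

$$r^3(\mu-\varepsilon^2/2)<1<r^3\mu.$$

Lemma 9 produces an instance satisfying (a) if $\mathcal M$ is mortal and (b) otherwise. Here we use that (5) is global and homogeneous for $g=\delta_K$. All choices are effective, so Proposition 3 finishes the proof. ∎

### 4.3 An explicit rate outside the spectrum

Both constructions use an indefinite matrix $S$. When $S$ is definite, (5) is a gradient step in a fixed metric, as in the envelope analysis of Patrinos, Stella and Bemporad [19]. This leads to an exact rate.

**Proposition 11.** *Let $K$ be a polyhedral convex cone that is not a subspace. Suppose that either $0<\beta<\lambda_{\min}(H)$, or $\beta>\lambda_{\max}(H)$ and $\beta\ge-5\lambda_{\min}(H)$. Then*

$$\rho=\frac12+\frac12\max_{z\ne0}\frac{2\|\Pi_Kz\|^2-\|z\|^2}{z^\top S^{-1}z}.\tag{15}$$

*For rational data, this is an algebraic number that can be computed.*

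*Proof.* The matrix $S$ is definite and $\|S\|\le3/2$. Use the inner product $\langle z,z'\rangle_S:=z^\top|S|^{-1}z'$. Since $R_K$ is the Euclidean gradient of $\frac12z^\top R_Kz$, the map $T$ is the gradient of $\phi(z):=\frac12\langle z,Tz\rangle_S$ in this metric. Since $R_K$ is nonexpansive, $\phi+\frac18\|\cdot\|_S^2$ is convex.

The right-hand side $\bar\rho$ of (15) is the maximum of $2\phi$ on the unit sphere of this metric. Taking $z$ in $K$ or in its polar, according to the sign of $S$, shows that $\bar\rho\ge1/2$. A maximizer satisfies $Tz=\bar\rho z$, so $\rho\ge\bar\rho$.

Suppose that $\|z\|_S=1$ and $t:=\|Tz\|_S>\bar\rho$. Put $a:=2\phi(z)\le t$. The convexity above gives

$$\frac{\bar\rho}2\ge\phi(Tz/t)\ge\frac a2+(t-a)\Big(1-\frac1{4t}\Big)\ge\frac t2,$$

a contradiction. Hence $\|Tz\|_S\le\bar\rho\|z\|_S$ for all $z$, which proves (15). The last assertion follows by quantifier elimination. ∎

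## 5 Examples

The following examples show how strongly the answers depend on the penalty.

**Example 1.** Let $\alpha$ be the sum of $2^{-i}$ over those $i\ge1$ for which the $i$th Turing machine halts on empty input. This number is lower semicomputable and not computable. By Theorem 8 with $\Lambda=4$, there is a single lasso problem with rational data and Hessian condition number at most $16$ whose local rate at $\beta=1$ is

$$\rho=\frac34-\frac\alpha8.$$

Its digits encode the halting problem. For the same problem and any rational $\beta>4$, the rate is the algebraic number (15).

**Example 2.** Take any instance constructed in Theorem 10, and let $\beta\ge8$. Proposition 11 applies. For $d:=\Pi_Kz\ne0$, the Cauchy–Schwarz inequality and (3) give

$$\|d\|^4=(d^\top z)^2\le d^\top(I-H/\beta)d\ \cdot\ z^\top(I-H/\beta)^{-1}z<\|d\|^2\,z^\top(I-H/\beta)^{-1}z.$$

Since $2(I-H/\beta)^{-1}=I+S^{-1}$, formula (15) gives $\rho<1$. Thus ADMM converges linearly on this entire family for every $\beta\ge8$, in agreement with [1]. Its convergence on the same family at $\beta=1$ is undecidable.

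## 6 Conclusion

The strong second-order condition guarantees local convergence of ADMM for large penalties, but it cannot be refined into a computable necessary and sufficient test at a prescribed penalty. For strongly convex problems without strict complementarity, every upper semicomputable number in the interior of the a priori range is a local rate. An exact formula remains available when the penalty lies suitably outside the range of the Hessian spectrum.

The constructed instances are large and specially designed, and the dimension is part of the input in both undecidability statements. We have not determined whether these statements hold in a fixed dimension, or whether the least penalty above which ADMM always converges locally can be computed.
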